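\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\I}{\mathcal I}

\title{An $H$-Theorem for Completion Times under Memoryless Catastrophe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task restarted by memoryless catastrophe has a nearly exponential completion time when successful attempts are rare. We show that the approach to memorylessness is monotone in entropy. For every task, in discrete or continuous time, the relative entropy from the completion time to the nearest memoryless law is a nonincreasing function of the catastrophe rate. Where finite, it obeys an exact entropy production identity and decreases strictly unless the task is already memoryless. No other age-based mechanism is guaranteed not to increase it; in continuous time, this characterization uses tasks that may finish instantly. For positive tasks (with a density, in continuous time) and success probability $p\le1/4$, we compute the relative entropy up to a uniform error $O(p^2\log^2(1/p))$. The same analysis shows that the Kolmogorov constant of the coupon collector with a fixed number of reset coupons, which Wang and Lu located in $[1,2]$, equals $1$.
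\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that a task loses all its progress at random times and has to begin again. When the catastrophes are memoryless, the exponential law enters the theory in three ways:
\begin{itemize}
\item As a \emph{fixed point}: Poisson restart leaves an exponential task unchanged~\cite{Vidmar};
\item As a \emph{benchmark}: at a positive, finite rate that minimizes the mean completion time, the coefficient of variation equals $1$~\cite{Reuveni};
\item As a \emph{limit}: the normalized completion time is nearly exponential when success is rare~\cite{LL,Long,WL}.
\end{itemize}
Wang and Lu~\cite{WL} found the order of the Kolmogorov error in this limit. They also showed that tasks with Gumbel or Gaussian fluctuations acquire exponential ones under catastrophe, even when restart slows them down. The completion time appears to inherit its lack of memory from the mechanism. We ask whether this happens only in the limit.

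\begin{quote}
\emph{Does every increase of the catastrophe rate, for every task, bring the completion time closer to being memoryless?}
\end{quote}

In Kolmogorov or total variation distance to the exponential law of the same mean, the answer is no (Proposition~\ref{prop:fail}). In relative entropy it is yes, with no assumption on the shape of the task's distribution. The usual data processing argument does not apply here, because restart acts nonlinearly on the law of the task.

\subsection{Setup and the Entropy Deficit}

Let $T_0$ be the almost surely finite duration of the task, and let $T_r$ be its completion time under catastrophe of intensity $r\ge0$. Each attempt uses an independent copy of $T_0$. We treat two models together, and distinguish them by an indicator $\iota$.
\begin{itemize}
\item \emph{Discrete model} ($\iota=1$). Here $T_0\in\{1,2,\dots\}$, and each step is a catastrophe with probability $q=1-e^{-r}$. As in~\cite{WL}, an attempt succeeds only if it survives all its steps, including the last.
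\item \emph{Continuous model} ($\iota=0$). Here $T_0\in[0,\infty)$, catastrophes form a Poisson process of rate $r$, and we put $q=r$.
\end{itemize}
Write $\theta=P(T_0>0)=P(T_r>0)$. We assume $\theta>0$, and call the task \emph{positive} if $\theta=1$. For $r>0$, the success probability of an attempt, the mean completion time, and the length $B$ of the successful attempt satisfy
\begin{equation}\label{eq:basic}
p=E[e^{-rT_0}],\qquad \mu=E[T_r]=\frac{1-p}{qp},\qquad P(B\in dt)=\frac{e^{-rt}}{p}\,P(T_0\in dt).
\end{equation}
We set $b=E[B]$ and $\bar\mu=\mu/\theta$. The exponential law of rate $\kappa$ is $\Exp(\kappa)$.

The \emph{memoryless laws} of the discrete model are the geometric laws on $\{1,2,\dots\}$, including the point mass at $1$. Those of the continuous model have tails $ce^{-\kappa t}$, with $0<c\le1$ and $\kappa>0$. The \emph{entropy deficit} of a waiting time $X$ is
\[
D(X)=\inf\{\KL{\mathcal L(X)}{M}: M\text{ memoryless}\}\in[0,\infty].
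\]
It is infinite if $E[X]=\infty$ or, in the continuous model, if the law of $X$ has a singular part on $(0,\infty)$. Otherwise the best $M$ matches the mean and the mass at zero. If $f$ denotes the density or mass function of $T_r$ given $T_r>0$, then
\begin{equation}\label{eq:D}
D(T_r)=
\begin{cases}
\theta\bigl(1+\log\bar\mu+\int f\log f\bigr), & \iota=0,\\[3pt]
\mu\log\mu-(\mu-1)\log(\mu-1)+\sum_n f(n)\log f(n), & \iota=1.
\end{cases}
\end{equation}
For a positive task, $D$ is the gap between the entropy of $T_r$ and the largest entropy possible with the same mean.

\subsection{Main Results}

\noindent\textbf{I.\ The $H$-theorem.}
Our main result is that the entropy deficit is a Lyapunov function for memoryless catastrophe.

\begin{theorem}[Monotonicity]\label{thm:A}
In either model and for every task, $r\mapsto D(T_r)$ is nonincreasing on $[0,\infty)$. If $D(T_{r_1})<\infty$, then it is strictly decreasing on $[r_1,\infty)$ unless $T_0$ is memoryless. If $D(T_{r_1})<\infty$ and the task is positive, then $D(T_r)\to0$ as $r\to\infty$.
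\end{theorem}

See Theorem~\ref{thm:production} and Corollary~\ref{cor:limit}. The proof expresses the rate of decrease as a sum of relative entropies built from the age and residual life of a renewal process. For a positive continuous-time task with finite deficit, the theorem says that $e^{h(T_r)}/E[T_r]$ is nondecreasing with limit $e$, where $h$ is differential entropy. In particular, Poisson restart cannot lower the entropy of such a task without also lowering its mean.

\medskip
\noindent\textbf{II.\ Characterization of memoryless catastrophe.}
An age-based mechanism interrupts each attempt after an independent random time with a fixed law.

\begin{theorem}[Characterization]\label{thm:B}
An age-based mechanism, with completion time $T$, satisfies $D(T)\le D(T_0)$ for every task that it can complete if and only if its hazard rate is constant. In the continuous model, the tasks include those with an atom at zero.
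\end{theorem}

See Theorem~\ref{thm:char}. In discrete time, the affine structure studied in~\cite{WL} leaves the first-step hazard free, whereas the entropy inequality determines it.

\medskip
\noindent\textbf{III.\ The entropy expansion.}
Let $f_B$ be the density of $B$; in the discrete model put $f_B(t)=P(B=\lceil t\rceil)$. With $\varphi(y)=y\log y-y+1$, define
\begin{equation}\label{eq:J}
J=q\int_0^\infty\varphi\Bigl(P(B\le t)+\frac{f_B(t)}{q}\Bigr)\,dt\in[0,\infty].
\end{equation}

\begin{theorem}[Entropy expansion]\label{thm:C}
Let the task be positive and, in the continuous model, have a density. If $p\le1/4$, then
\[
D(T_r)=pJ+O\bigl(p^2\log^2(1/p)\bigr),
\]
with an absolute implied constant. The two sides are finite or infinite together.
\end{theorem}

\noindent\textbf{IV.\ The exact Kolmogorov constant.}
The perturbation parameter of~\cite{WL} is $\alpha=(1-\iota q)p/(1-p)-b/\mu$. For the coupon collector with reset and for Brownian search, that paper places the Kolmogorov distance in $[1-o(1),2+o(1)]\cdot|\alpha|$. For the former it reports numerical evidence that the constant is closer to $1$. A step in the proof of Theorem~\ref{thm:C} settles both cases.

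\begin{theorem}[Kolmogorov distance]\label{thm:K}
In either model, for every positive task and every $r>0$,
\[
\Bigl|\,\dK\bigl(T_r/\mu,\Exp(1)\bigr)-|\alpha|\,\Bigr|\le\frac{4p}{1-p}.
\]
\end{theorem}

In all three examples of~\cite{WL} we obtain $D\sim\dK\sim|\alpha|$.

\subsection{Architecture of the Paper}

\S\ref{sec:H} derives an evolution equation in $r$ and proves the entropy production identity. \S\ref{sec:char} treats general age-based mechanisms. \S\ref{sec:approx} proves Theorems~\ref{thm:C} and~\ref{thm:K}, and \S\ref{sec:app} applies them. \S\ref{sec:related} reviews earlier work, and \S\ref{sec:further} lists what remains open.

\section{Entropy Production under Memoryless Catastrophe}\label{sec:H}

In this section, integrals over time are read as sums over $\{1,2,\dots\}$ in the discrete model. We write $\eta(y)=y\log y$, with $0\log0=0$, and often drop the subscript $r$.

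\subsection{The Evolution Equation}

Let $\nu_r$ be the law of $T_r$ and let $Q_r(t)=P(T_r>t)$. The \emph{equilibrium law} $\pi_r$ has density $Q_r(t)/\mu$ in the continuous model, and masses $P(T_r\ge n)/\mu$ in the discrete model.

\begin{lemma}[Evolution in the intensity]\label{lem:flow}
Let $r>0$.
\begin{enumerate}[\rm (a)]
\item $T_r$ is memoryless if and only if $T_0$ is.
\item All moments of $T_r$ are finite, and
\begin{equation}\label{eq:mean}
\frac{d\mu}{dr}=\mu^2-\tfrac12E[T_r(T_r-\iota)].
\end{equation}
\item In the continuous model, assume that $\nu_0$ has a density on $(0,\infty)$. Then, in either model, the conditional densities $f_r$ can be chosen so that, for every $t$,
\begin{equation}\label{eq:flow}
\partial_rf_r(t)=G_r(t)-t\,f_r(t),\qquad G_r:=\bar\mu\,(\pi_r*\nu_r).
\end{equation}
Here $0\le G_r\le1$. For fixed $t$, the function $r\mapsto f_r(t)$ is analytic on $[0,\infty)$, and is either identically zero or positive for all $r>0$.
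\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Continuous model.} An attempt fails at an age in $da$ with probability $re^{-ra}Q_0(a)\,da$. Summing over the number of failures gives
\begin{equation}\label{eq:series}
Q_r(t)=e^{-rt}\sum_{k\ge1}r^{k-1}Q_0^{*k}(t),\qquad
\nu_r(dt)=e^{-rt}\Bigl(\nu_0(dt)+\sum_{k\ge1}r^k(Q_0^{*k}*\nu_0)(t)\,dt\Bigr).
\end{equation}
Both series have nonnegative coefficients, and are entire in $r$ because $Q_0^{*k}(t)\le t^{k-1}/(k-1)!$. Convolving them,
\[
(Q_r*\nu_r)(t)=e^{-rt}\sum_{k\ge1}kr^{k-1}(Q_0^{*k}*\nu_0)(t).
\]
Termwise differentiation now gives~\eqref{eq:flow}, with $G_r=(Q_r*\nu_r)/\theta\le1$. This proves (c).

The first series also gives the standard relation between Laplace transforms,
\[
1/\hat Q_r(\lambda)=1/\hat Q_0(\lambda+r)-r .
\]
A law is memoryless exactly when $1/\hat Q$ is affine on a half-line, which proves (a). Since $1-r\hat Q_0(r)=p>0$, the function $\hat Q_r$ is analytic near $\lambda=0$, so all moments are finite. It satisfies $\partial_r\hat Q_r=\partial_\lambda\hat Q_r+\hat Q_r^2$, and setting $\lambda=0$ gives (b).

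\emph{Discrete model.} Let $g_r(z)=E[z^{T_r}]$ and $s=e^{-r}$. The generating function formula of~\cite{BP,FP}, in the form given in~\cite{WL}, is
\[
g_r(z)=\frac{(1-sz)\,g_0(sz)}{1-z+qz\,g_0(sz)}.
\]
In terms of $\Psi_r(z)=(1-z)g_r(z)/(1-g_r(z))$, it reads $\Psi_r(z)=\Psi_0(sz)$. A law is geometric exactly when $\Psi(z)$ is a multiple of $z$, which proves (a). The equation $\partial_r\Psi_r=-z\,\partial_z\Psi_r$ is equivalent to
\[
\partial_rg_r=\frac{z(1-g_r)}{1-z}\,g_r-z\,\partial_zg_r .
\]
The fraction equals $\sum_{n\ge1}P(T_r\ge n)z^n$. Comparing coefficients gives~\eqref{eq:flow} and $G_r\le1$. The function $g_r$ is analytic near $z=1$, and differentiating there gives (b). Finally, $f_r(n)$ is a polynomial in $s$. For $r>0$ it is positive exactly when $P(T_0\le n)>0$.
\end{proof}

\subsection{The Production Functional}

Fix $r>0$ and write $T=T_r$, which has unbounded support. Let $\rho_x$ be the law of $T-x$ given $T>x$. Let $\gamma$ be the exponential or geometric law with mean $\bar\mu$. Let $A$ be the stationary age of the renewal process with gaps distributed as $T$, so that $A+\iota$ has law $\pi$. In the discrete model, let $\pi^+$ be the probability law $\pi^+(n)=\pi(n+1)/(1-1/\mu)$, $n\ge1$.

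\begin{definition}[Entropy production]
\[
\I(T)=E\bigl[\KL{\rho_A}{\pi}\bigr]+E\bigl[\KL{\pi}{\rho_T}\bigr]+\KL{\pi}{\gamma}+\iota\,\mu\,\KL{\pi}{\pi^+},
\]
where the last term is absent in the continuous model.
\end{definition}

Every term is nonnegative. The first is the mutual information between the stationary age and the residual life.

\begin{lemma}[Decomposition]\label{lem:decomp}
In the setting of Lemma~\ref{lem:flow}(c), suppose that $\int(G+tf)|\log f|<\infty$. Put $L=1/\mu$ in the continuous model and $L=\log(\mu/(\mu-1))$ in the discrete model. Then
\begin{equation}\label{eq:decomp}
\bar\mu\,\I(T)=\int(tf-G)\log f-L\,\frac{d\mu}{dr}.
\end{equation}
\end{lemma}

\begin{proof}
The integral $\int\eta(\pi)$ is finite, since $\pi$ is bounded and has finite mean. The pair formed by the age and the residual life has density $f(a+x)/\bar\mu$. Both marginals are $\pi$, up to the shift of the age by $\iota$. Hence
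\begin{equation}\label{eq:i1}
E\bigl[\KL{\rho_A}{\pi}\bigr]=\frac1{\bar\mu}\int tf\log f-\log\bar\mu-2\int\eta(\pi).
\end{equation}
The law $\rho_x$ has density $a\mapsto\theta f(x+a)/Q(x)$, and $\pi*\nu=G/\bar\mu$. Therefore
\begin{equation}\label{eq:i2}
E\bigl[\KL{\pi}{\rho_T}\bigr]=\int\eta(\pi)-\frac1{\bar\mu}\int G\log f+\Lambda,
\qquad \Lambda:=E\Bigl[\log\frac{Q(T)}{\theta}\Bigr].
\end{equation}
Since $E[A]=E[T(T-\iota)]/(2\mu)$, in both models
\begin{equation}\label{eq:i3}
\KL{\pi}{\gamma}=\int\eta(\pi)+\log\bar\mu+\frac{L}{2\bar\mu}E[T(T-\iota)].
\end{equation}

It remains to compute $\Lambda$. In the continuous model, $Q(T)/\theta$ equals $1$ on $\{T=0\}$ and is uniform on $(0,1)$ given $T>0$. Thus $\Lambda=-\theta=-L\mu^2/\bar\mu$. In the discrete model, $\Lambda$ is finite because $Q(n)\ge q^n$. Writing $\log Q(n)=\sum_{j=1}^n\log(\pi(j+1)/\pi(j))$ and exchanging sums of nonpositive terms,
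\[
\Lambda=\mu\sum_{j\ge1}\pi(j)\log\frac{\pi(j+1)}{\pi(j)}=-L\mu-\mu\,\KL{\pi}{\pi^+}.
\]
In both cases $\Lambda+\iota\mu\,\KL{\pi}{\pi^+}=-L\mu^2/\bar\mu$. Now add \eqref{eq:i1}--\eqref{eq:i3}. The terms $\int\eta(\pi)$ and $\log\bar\mu$ cancel, and~\eqref{eq:mean} gives~\eqref{eq:decomp}.
\end{proof}

\subsection{The Entropy Production Identity}

Formally, Lemma~\ref{lem:decomp} says that $dD/dr=-\mu\I$. We now prove the integrated form, assuming only that the initial deficit is finite.

\begin{theorem}[Entropy production]\label{thm:production}
In either model, let $0\le r_1<r_2$ and suppose that $D(T_{r_1})<\infty$. Then
\begin{equation}\label{eq:production}
D(T_{r_1})-D(T_{r_2})=\int_{r_1}^{r_2}E[T_r]\;\I(T_r)\,dr .
\end{equation}
The right side is positive unless $T_0$ is memoryless.
\end{theorem}

\begin{proof}
If $T_0\equiv1$ in the discrete model, every $T_r$ is geometric and both sides vanish, so we exclude this case. In the continuous model, the hypothesis and~\eqref{eq:series} show that $\nu_0$ has a density on $(0,\infty)$. Thus Lemma~\ref{lem:flow}(c) applies. Put $R=[r_1,r_2]$.

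\emph{Step 1: The negative part of $\log f$.} Since $E[T_{r_1}]<\infty$, formula~\eqref{eq:basic} shows that $\mu$ is continuous on $R$, even when $r_1=0$. It exceeds $\iota$, so $L$ is bounded on $R$. Integrating~\eqref{eq:mean} gives $\int_RE[T_r^2]\,dr<\infty$. The elementary inequality
\begin{equation}\label{eq:young}
y\log^-y\le ty+e^{-t}\qquad(y,t\ge0)
\end{equation}
then shows that $tf\log^-f$ is integrable jointly in $(r,t)$, and that $f_r\log^-f_r$ is integrable in $t$ for each $r\in R$. With the hypothesis, the latter gives
\begin{equation}\label{eq:LlogL}
\int f_{r_1}\log(1+f_{r_1})<\infty .
\end{equation}

\emph{Step 2: The positive part.} Let $\ell=r_2-r_1$ and $y_r(t)=e^{-(r-r_1)t}f_{r_1}(t)$. Since $G\le1$, equation~\eqref{eq:flow} gives $f_r\le y_r+\ell$ on $R$. Hence $\log^+f_r\le\log(1+\ell)+\log(1+y_r)$, and
\[
f_r\log^+f_r\le f_r\log(1+\ell)+y_r\bigl(\log(1+f_{r_1})+\ell\bigr).
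\]
By~\eqref{eq:LlogL}, the right side is integrable in $t$ for each $r$. Since $\int_Rt\,y_r(t)\,dr\le f_{r_1}(t)$, it also follows that $tf\log^+f$ is jointly integrable. So is $G\log^+f$, which is at most $f$.

\emph{Step 3: Integration.} For each $t$, Lemma~\ref{lem:flow}(c) gives
\[
\eta(f_{r_2}(t))-\eta(f_{r_1}(t))=\int_R\bigl(G_r(t)-tf_r(t)\bigr)\bigl(1+\log f_r(t)\bigr)\,dr .
\]
Indeed, if $f_r(t)$ vanishes identically in $r$, then so does $G_r(t)$. Otherwise the integrand has at worst a logarithmic singularity at $r=0$. Now integrate in $t$. All terms other than $G\log^-f$ are integrable by Steps 1 and 2. That term is nonnegative, so the identity and Tonelli's theorem show that it is integrable too. Since $\int G=\int tf=\bar\mu$, we obtain
\[
\int\eta(f_{r_1})-\int\eta(f_{r_2})=\int_R\Bigl(\int(tf-G)\log f\Bigr)dr,
\]
and Lemma~\ref{lem:decomp} applies for almost every $r$. By~\eqref{eq:D}, $D/\theta-\int\eta(f)$ is a function of $\mu$ with derivative $L$. Integrating~\eqref{eq:decomp} over $R$ and multiplying by $\theta$ proves~\eqref{eq:production}.

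\emph{Step 4: Strictness.} If the right side vanishes, then $\pi_r=\gamma$ for some $r>0$. Hence $T_r$ is memoryless, and so is $T_0$ by Lemma~\ref{lem:flow}(a).
\end{proof}

When $D(T_{r_1})=\infty$, the inequality $D(T_{r_2})\le D(T_{r_1})$ is trivial. This proves the first two assertions of Theorem~\ref{thm:A}.

\subsection{Failure for Other Distances}

\begin{proposition}\label{prop:fail}
There are a positive task with a bounded density and a rate $r>0$ such that $T_r/E[T_r]$ is farther from $\Exp(1)$ than $T_0/E[T_0]$, in both $\dK$ and $\dTV$.
\end{proposition}

\begin{proof}
Let $T_0$ be uniform on $(0,1)$ with probability $1-\delta$, and have law $\Exp(38\delta)$ otherwise. Take $r=\sqrt\delta$ and let $\delta\to0$. Both $T_0$ and $T_r$ converge in total variation to the uniform law. We have $E[T_0]\to1/2+1/38=1/1.9$. On the other hand $1-p=r/2+O(\delta)$, so $E[T_r]\to1/2$.

For $\kappa>1$, put $a_\kappa=1-(1+\log\kappa)/\kappa$. The distances between the uniform law and $\Exp(\kappa)$ are $\dK=\max(a_\kappa,e^{-\kappa})$ and $\dTV=a_\kappa+e^{-\kappa}$. To four decimals these are $0.1496$ and $0.2854$ at $\kappa=1.9$, and $0.1534$ and $0.2888$ at $\kappa=2$.
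\end{proof}

\section{Characterization of Memoryless Catastrophe}\label{sec:char}

An \emph{age-based mechanism} gives each attempt an independent copy of a timer $\tau$. The attempt succeeds if $T_0<\tau$, and otherwise ends at age $\tau$. In the continuous model, $\tau$ has an arbitrary law on $(0,\infty]$. In the discrete model, it takes values in $\{1,2,\dots,\infty\}$ and has hazards $h_n=P(\tau=n\mid\tau\ge n)\in[0,1)$. Let $T$ denote the completion time.

\begin{theorem}[Characterization]\label{thm:char}
The following are equivalent, where tasks in the continuous model may have an atom at zero:
\begin{enumerate}[\rm (A)]
\item $P(\tau>t)=e^{-rt}$ for some $r\ge0$ and all times $t$ of the model.
\item $D(T)\le D(T_0)$ for every task with $P(T_0<\tau)>0$.
\item $T$ is memoryless whenever $T_0$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:production} gives (A)$\Rightarrow$(B). Since $D$ vanishes exactly on memoryless laws, (B)$\Rightarrow$(C). Assume (C).

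\emph{Discrete model.} Let $T_0$ be geometric with parameter $\kappa\in(0,1)$. On $\{T\ge n\}$, let $a_n\in\{1,\dots,n\}$ be the position of step $n$ within its attempt. Then
\[
P(T=n\mid T\ge n)=\kappa\bigl(1-E[h_{a_n}\mid T\ge n]\bigr).
\]
By (C), this equals $\kappa(1-h_1)$ for every $n$. Since $P(a_n=n\mid T\ge n)>0$, induction on $n$ gives $h_n=h_1$.

\emph{Continuous model.} Let $P(T_0>t)=\theta e^{-t}$ with $0<\theta<1$. Write $S(t)=P(\tau>t)$, $Q(t)=P(T>t)$ and $z=\lambda+1$. Conditioning on the first attempt, and using $E[e^{-z\tau}]=1-z\hat S(z)$, gives
\[
\hat Q(\lambda)=\theta\hat S(z)+\theta\bigl(1-z\hat S(z)\bigr)\hat Q(\lambda),
\qquad\text{that is,}\qquad
\frac{\theta}{\hat Q(\lambda)}=\frac{1-\theta}{\hat S(z)}+\theta z .
\]
By (C) and $Q(0)=\theta$, the left side of the last equation is $z$ plus a constant. Hence $1/\hat S(z)=z+r$ for a constant $r$. Thus $S(t)=e^{-rt}$, and $r\ge0$ because $S\le1$.
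\end{proof}

The continuous-time argument needs $\theta<1$. For positive tasks, the inequality in (B) still requires some hypothesis on the timer.

\begin{example}[Periodic restart]\label{ex:periodic}
Let $\tau\equiv1$, and let $T_0-1/2$ have law $\Exp(\kappa)$. Then $D(T_0)=\log(1+\kappa/2)$, which tends to $0$ with $\kappa$. The fractional part of $T$ always lies in $[1/2,1)$. Every memoryless law gives this event probability less than $1/2$, so $D(T)\ge\log2$.
\end{example}

\section{Exponential Approximation}\label{sec:approx}

From now on the task is positive, $r>0$, and $T=T_r$. Integrals are Lebesgue integrals in both models, and all implied constants in this section are absolute. Put
\[
\varepsilon=p\log(1/p),\qquad Z=(B+\iota)/\mu .
\]
Since $q\le r$ and $E[e^{rB}]=1/p$, the inequalities of Markov and Jensen give
\begin{equation}\label{eq:tail}
P(B>t)\le e^{-qt}/p,\qquad qb\le\log(1/p).
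\end{equation}
Thus $Z$ is stochastically dominated by $\frac{p}{1-p}(\log(1/p)+1+\mathcal E)$, where $\mathcal E\sim\Exp(1)$. It follows that
\begin{equation}\label{eq:Z}
E[Z^je^Z]=O(\varepsilon^j)\qquad(j=0,1,2;\ p\le1/4).
\end{equation}

\subsection{The Equilibrium Coupling}

Let $Y$ have density $Q(t)/\mu$ on $(0,\infty)$, in both models. Comparing $T$ with $Y$ is the method of Pek\"oz and R\"ollin~\cite{PR}. In our setting the last catastrophe supplies the coupling.

\begin{lemma}[Last catastrophe]\label{lem:coupling}
Let $\xi$ be Bernoulli with mean $1-p$, and let $B,\xi,Y$ be independent. Then $T$ has the law of $B+\xi Y$ in the continuous model, and of $B+\xi\lceil Y\rceil$ in the discrete model.
\end{lemma}

\begin{proof}
The successful attempt starts at a time $U$ that is independent of its length $B$, and $P(U=0)=p$. A start at a positive time requires that the task is unfinished, that a catastrophe occurs, and that the next attempt succeeds. Hence $P(U\in dt)=qp\,Q(t)\,dt$ in the continuous model, and $P(U=n)=qp\,P(T\ge n)$ in the discrete model. Finally, $qp=(1-p)/\mu$.
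\end{proof}

\begin{lemma}[Equilibrium estimates]\label{lem:eq}
We have $\dK(T/\mu,\Exp(1))\le p+E[Z]$. If $p\le1/4$, then
\[
K:=\KL{\mathcal L(Y)}{\Exp(1/\mu)}=O(\varepsilon^2).
\]
\end{lemma}

\begin{proof}
Let $V(t)=P(Y>\mu t)$ for real $t$, and let $\Delta(t)=Q(\mu t)-V(t)$ for $t\ge0$. The coupling has $\xi Y\le T\le Y+\mu Z$, so
\begin{equation}\label{eq:sandwich}
(1-p)V(t)\le Q(\mu t)\le E[V(t-Z)].
\end{equation}
Almost everywhere on $(0,\infty)$ we have $V'(t)=-Q(\mu t)$, that is, $V'+V=-\Delta$. Solving with $V(0)=1$,
\begin{equation}\label{eq:stein}
Q(\mu t)-e^{-t}=\Delta(t)-\int_0^te^{u-t}\Delta(u)\,du .
\end{equation}
As $V$ is $1$-Lipschitz, \eqref{eq:sandwich} puts $\Delta$ in $[-p,E[Z]]$. The integral in~\eqref{eq:stein} lies in the same interval, which proves the first claim.

Let $p\le1/4$. The left inequality in~\eqref{eq:sandwich} gives $V'\le-\frac34V$ on $(0,\infty)$, so $V(t)\le e^{-3t/4}$ for all real $t$. The right inequality then gives $Q(\mu t)\le E[e^Z]\,e^{-3t/4}$. Using this bound on $|V'|$ in~\eqref{eq:sandwich},
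\[
-pe^{-3t/4}\le\Delta(t)\le E[e^Z]\,E[Ze^Z]\,e^{-3t/4}.
\]
By~\eqref{eq:Z} and~\eqref{eq:stein}, $Q(\mu t)-e^{-t}=O(\varepsilon e^{-3t/4})$. Relative entropy is at most the $\chi^2$ divergence, so
\[
K\le\int_0^\infty\bigl(Q(\mu t)-e^{-t}\bigr)^2e^t\,dt=O(\varepsilon^2).\qedhere
\]
\end{proof}

\subsection{The Kolmogorov Distance}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Since $\iota/\mu\le p/(1-p)$, Lemma~\ref{lem:eq} gives $\dK\le b/\mu+2p/(1-p)$.

For the lower bound, take $t=\log(1/p)/q$. Then $E[(B-t)_+]\le1/q$ by~\eqref{eq:tail}. The density of $Y$ is at most $1/\mu$, so Lemma~\ref{lem:coupling} gives
\[
P(T\le t)\le p+\frac{E[(t-B)_+]}{\mu}\le p+\frac{t-b}{\mu}+\frac{p}{1-p}.
\]
The inequality $\log(1/p)\le(1-p)/\sqrt p$ gives $t/\mu\le\sqrt p$, and hence $1-e^{-t/\mu}\ge t/\mu-p/2$. Subtracting, $\dK\ge b/\mu-3p/(1-p)$. By the definition of $\alpha$, the numbers $|\alpha|$ and $b/\mu$ differ by at most $p/(1-p)$.
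\end{proof}

\subsection{The Entropy Expansion}

Assume the hypotheses of Theorem~\ref{thm:C}, and define
\[
F(t)=P(B\le t),\qquad v=f_B/q,\qquad w=F+v,\qquad k(t)=E[Q(t-B);\,B\le t].
\]
In the discrete model, extend the mass function of $T$ to a density by $f(t)=P(T=\lceil t\rceil)$. In both models Lemma~\ref{lem:coupling} gives $1-Q(t)\le p+t/\mu$ and, almost everywhere,
\begin{equation}\label{eq:density}
f=qp\,(v+k),\qquad 0\le F-k\le(1-Q)F\le(p+t/\mu)F .
\end{equation}
Since $\int(w-1)=1/q-b$, the definition~\eqref{eq:J} becomes
\begin{equation}\label{eq:pJ}
pJ=qp\int\eta(w)-qp\,(1/q-b).
\end{equation}
The integral is well defined in $(-\infty,\infty]$, because $\eta(w)\ge w-1$.

Let $e_\mu(t)=e^{-t/\mu}/\mu$ and $D^*=\int f\log(f/e_\mu)$. In the continuous model $D(T)=D^*$. In the discrete model, \eqref{eq:D} and $\mu\ge(1-p)/p\ge3$ give
\[
D(T)-D^*=(\mu-1)\log\frac{\mu}{\mu-1}-1+\frac1{2\mu}=O(\mu^{-2})=O(\varepsilon^2).
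\]
It therefore suffices to prove Theorem~\ref{thm:C} for $D^*$.

\begin{proof}[Proof of the upper bound]
By~\eqref{eq:density},
\[
D^*=\frac1\mu\int tf+\log(1-p)+qp\int\eta(v+k).
\]
As $\eta$ is convex and $k\le F$, we have $\eta(v+k)\le\eta(w)+\eta(k)-\eta(F)$. Where $F>0$, Jensen's inequality conditional on $B\le t$ gives
\[
\eta(k)=F\,\eta(k/F)+k\log F\le E[\eta(Q(t-B));\,B\le t]+k\log F .
\]
Also $k\log F-\eta(F)=(F-k)\log(1/F)\le(p+t/\mu)(1-F)$. Where $F=0$, both $\eta(k)$ and $\eta(F)$ vanish. Integrating,
\[
\int\eta(v+k)\le\int\eta(w)+\int\eta(Q)+pb+\frac{E[B^2]}{2\mu}.
\]
After multiplication by $qp\le1/\mu$, the last two terms are $O(\varepsilon^2)$ by~\eqref{eq:Z}. Next, $\int\eta(Q)=\mu K-E[Y]$, while~\eqref{eq:density} gives $\int tf\le b+(1-p)E[Y]$. The terms containing $E[Y]$ cancel, and Lemma~\ref{lem:eq} yields
\[
D^*\le\frac b\mu+\log(1-p)+qp\int\eta(w)+O(\varepsilon^2).
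\]
By~\eqref{eq:pJ}, the right side is $pJ+pb/\mu+p+\log(1-p)+O(\varepsilon^2)=pJ+O(\varepsilon^2)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
The density $f$ vanishes where $w$ does. Integrating the inequality $f\log(f/(e_\mu w))\ge f-e_\mu w$ gives
\[
D^*\ge\int f\log w-\int e_\mu(w-1).
\]
Since $\log w\le w-1\le v$, \eqref{eq:density} shows that
\[
\int f\log w=qp\int\bigl(\eta(w)-(F-k)\log w\bigr)\ge qp\int\eta(w)-p\Bigl(p+\frac b\mu\Bigr).
\]
Since $1-t/\mu\le\mu e_\mu(t)\le1$,
\[
\int e_\mu(w-1)=\int e_\mu v-\int e_\mu(1-F)\le\frac{1/q-b}{\mu}+\frac{E[B^2]}{2\mu^2}.
\]
Combine these with~\eqref{eq:Z}, \eqref{eq:pJ} and $qp-1/\mu=-p/\mu$:
\[
D^*\ge pJ-\frac p\mu\Bigl(\frac1q-b\Bigr)-O(\varepsilon^2)\ge pJ-\frac{p^2}{1-p}-O(\varepsilon^2).
\]
The same inequalities give $D^*=\infty$ when $J=\infty$.
\end{proof}

We record a simple bound on $J$. The function $\varphi$ is nonnegative, decreasing on $[0,1]$ and increasing on $[1,\infty)$. Hence $\varphi(F+v)\le\varphi(F)+\varphi(1+v)\le1-F+v\log(1+v)$, and
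\begin{equation}\label{eq:Jbound}
J\le qb+E\bigl[\log(1+v(B))\bigr].
\end{equation}

\begin{corollary}[Entropic limit]\label{cor:limit}
If the task is positive and $D(T_{r_1})<\infty$, then $D(T_r)\to0$ as $r\to\infty$. Consequently
\[
D(T_{r_1})=\int_{r_1}^\infty E[T_r]\;\I(T_r)\,dr .
\]
\end{corollary}

\begin{proof}
As $r\to\infty$ we have $p\to0$, so it suffices to show that $pJ\to0$. In the discrete model $v\le1/q$ and $q\to1$, so this follows from~\eqref{eq:tail} and~\eqref{eq:Jbound}. In the continuous model $T_0$ has a density $f_0$. Put $u_r(t)=e^{-rt}f_0(t)$. For $r\ge1$ we have $v\le u_r/p$, and therefore
\[
pJ\le2\varepsilon+\int u_r\log(1+u_r).
\]
By~\eqref{eq:series}, $u_r\le f_{r_1}$ for $r\ge r_1$. The integral tends to $0$ by~\eqref{eq:LlogL} and dominated convergence. The formula follows from Theorem~\ref{thm:production}.
\end{proof}

This completes the proof of Theorem~\ref{thm:A}.

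\section{Application: Long and Concentrated Successful Attempts}\label{sec:app}

One criterion covers the three examples of~\cite{WL}. Below, $\dK$ stands for $\dK(T/\mu,\Exp(1))$.

\begin{corollary}\label{cor:conc}
Consider a sequence of intensities and positive tasks, with densities in the continuous model. Suppose that $qb\to\infty$, $\Var(B)=o(b^2)$, and $\sup_tf_B(t)=O(q)$. Then
\[
D(T)\sim\dK\sim|\alpha|\sim pqb .
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:tail}, $p\to0$. Hence $|\alpha|\sim b/\mu\sim pqb$ and $p=o(|\alpha|)$, so Theorem~\ref{thm:K} gives $\dK\sim|\alpha|$. By~\eqref{eq:Jbound}, $J\le qb+O(1)$. The average of $w$ over $[0,b]$ satisfies
\[
\bar w\le\frac{E[(b-B)_+]+1/q}{b}\le\frac{\sqrt{\Var(B)}}{b}+\frac1{qb}\to0 .
\]
Jensen's inequality gives $J\ge qb\,\varphi(\bar w)\sim qb$. Now apply Theorem~\ref{thm:C}, noting that $\varepsilon^2=o(p)$.
\end{proof}

\subsection{Coupon Collector with Reset}

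Take $n$ standard coupons and a fixed number $m\ge1$ of reset coupons, all equally likely. Then $q=m/(n+m)$ and $p=1/\binom{n+m}{m}$~\cite{WL}. The tilt in~\eqref{eq:basic} makes $B$ a sum of independent geometric variables with parameters $j/(n+m)$, for $m<j\le n+m$. Thus
\[
qb=m\sum_{j=m+1}^{n+m}\frac1j\sim m\log n,\qquad q^2\Var(B)\le m,\qquad \sup f_B\le\frac{m+1}{n+m}\le2q .
\]
As $n\to\infty$, Corollary~\ref{cor:conc} gives
\[
D(T)\sim\dK\sim\frac{m\cdot m!\,\log n}{n^m}.
\]

\subsection{Multi-Phase Task}

Let the task consist of $N$ independent geometric phases with parameter $a\in(0,1)$, and fix $a$ and $q$. Put $c=a+q(1-a)$. Then $p=(a(1-q)/c)^N$, and $B$ is a sum of $N$ independent geometric variables with parameter $c$. So $b=N/c$, $\Var(B)=O(N)$ and $f_B\le1$. As $N\to\infty$,
\[
D(T)\sim\dK\sim\frac{qN}{c}\Bigl(\frac{a(1-q)}{c}\Bigr)^N .
\]

\subsection{Brownian First Passage}

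Let $T_0$ be the time at which a standard Brownian motion started at $x_0>0$ first hits $0$, as in~\cite{EM}. With $\zeta=x_0\sqrt{2r}$ we have $p=e^{-\zeta}$. The variable $rB$ has the inverse Gaussian density
\[
\frac{\zeta}{\sqrt{4\pi y^3}}\exp\Bigl(-\frac{(y-\zeta/2)^2}{y}\Bigr),
\]
with mean $\zeta/2$ and variance $\zeta/4$. This density is $O(\zeta^{-1/2})$ for $y\ge\zeta/4$. For $y<\zeta/4$ it is at most $\zeta y^{-3/2}e^{-\zeta^2/(16y)}=O(\zeta^{-2})$. Hence
\[
D(T_r)\sim\dK\sim\tfrac12\,\zeta e^{-\zeta}\qquad(\zeta\to\infty).
\]
For every $r>0$, $T_r$ has finite mean and a bounded density, so its deficit is finite. By Theorem~\ref{thm:A}, the deficit decreases strictly on all of $(0,\infty)$. In particular it keeps decreasing beyond the optimal resetting rate, where the coefficient of variation already equals that of an exponential law.

\section{Related Work}\label{sec:related}

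\paragraph{Completion Times under Restart.}
Our setting, the parameter $\alpha$ and the three examples come from Wang and Lu~\cite{WL}. The transform formulas used in Lemma~\ref{lem:flow} are standard~\cite{BP,EMS,FP}. The device of adding a small restart rate to a process that is already being restarted appears in Reuveni~\cite{Reuveni}, and the continuous case of~\eqref{eq:mean} is the identity behind his coefficient-of-variation criterion. We apply the same device to the entropy. Vidmar~\cite{Vidmar} studies the laws that restart preserves or moves in a fixed direction in stochastic order. Those comparisons hold for special classes of tasks, whereas the monotonicity in Theorem~\ref{thm:A} holds for all.

\paragraph{Entropy and Resetting.}
The closest work on entropy is that of Eliazar and Reuveni~\cite{ER}. They compute the entropy of the completion time under periodic restart and give criteria for it to rise or fall. Some of their criteria use relative entropies involving the equilibrium law. In their setting the direction of change depends on the task and the timer. The second law of Fuchs, Goldt and Seifert~\cite{FGS} concerns the state of a resetting system, a different object from its completion time. We know of no earlier result giving monotonicity of the entropy deficit in the restart rate.

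\paragraph{Monotone Entropic Limit Theorems.}
Theorem~\ref{thm:A} is modeled on Barron's entropic central limit theorem~\cite{Barron} and on the monotonicity theorem of Artstein, Ball, Barthe and Naor~\cite{ABBN}. Yu~\cite{Yu} proved a counterpart for the Poisson limit under thinning and convolution. Identity~\eqref{eq:production} plays the role of de Bruijn's identity. Johnson and Guha~\cite{JG} have an identity of that kind for geometric laws, also with relative entropies as production terms. Their evolution is beamsplitter addition of a geometric variable, rather than restart.

\paragraph{Exponential Approximation.}
Linn and Lawley~\cite{LL} prove convergence in law and of moments under frequent resetting, and Long~\cite{Long} does so for the reset coupon collector. Brown~\cite{Brown} bounds the Kolmogorov error for geometric sums. From his bound, Wang and Lu derive $\dK\le C_1p+2b/\mu$, with $C_1$ depending on the law of a failed attempt. Lemma~\ref{lem:eq} removes that dependence and the factor $2$. Its identity~\eqref{eq:stein} is a form of the equilibrium method of~\cite{PR}. These works use distances weaker than relative entropy, so their bounds do not yield Theorem~\ref{thm:C}.

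\section{Further Directions}\label{sec:further}

\paragraph{Positive Tasks in Continuous Time.}
We have not determined which continuous-time timers satisfy $D(T)\le D(T_0)$ for all \emph{positive} tasks. Exponential timers do, and the periodic timer of Example~\ref{ex:periodic} does not. Every timer preserves an exponential task, so the test used in Theorem~\ref{thm:char} gives no information here.

\paragraph{Other Divergences.}
The cancellation in Lemma~\ref{lem:decomp} uses the additivity of the logarithm. We do not know whether the R\'enyi divergence of order less than one, minimized over memoryless laws, is also monotone in the catastrophe rate.

\end{document}
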